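# Observability of Strapdown INS Alignment Under Arbitrary Motion: When Is the Ambiguity Finite?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global observability of the strapdown inertial navigation system (INS) has mainly been settled one maneuver and one sensor at a time. We treat arbitrary smooth motions, with noise-free data and constant sensor errors.

For every aiding system described by algebraic functions, we prove that the gyroscope bias may be left out of the observability rank test. If the test is passed with the bias known, at instants whose gyroscope outputs are not collinear, then the nonlinear system is locally observable with the bias unknown. This holds even when its full Gramian is singular. It extends to gyroscope scale factors and nonorthogonality when those outputs lie on no quadric, and it has a global version for analytic signals.

We then settle the finiteness question for position aiding with both sensor biases, no lever arm and nonvanishing specific force. Infinitely many states are indistinguishable if and only if the specific force keeps one inertial direction or all inertial sensor outputs vary along one body axis. Otherwise their number is bounded by an absolute constant. If the accelerometer output is also nonplanar, the sharp bound is three. With an unknown lever arm, local observability reduces, under an excitation condition, to a linear equation that does not involve the gyroscope bias.

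## I. INTRODUCTION

Alignment recovers the attitude of a strapdown INS, together with its constant sensor errors, from one record of inertial and aiding data. No estimator can separate two initial states that produce the same record. The basic question is therefore which states are indistinguishable along the motion actually performed.

Most answers concern the linearized error model. This is so for in-flight alignment [2], INS aided by satellite positioning [3, 4], and self-calibration [5]. Recently, Melis et al. [6] studied attitude estimation from scalar measurements. They passed from the unbiased to the biased linearized model through an additional Gramian condition, and derived that condition from angular-rate excitation for a particular pair of sensors.

Wu et al. [1] worked with the nonlinear equations of ground alignment. They found infinitely many solutions for a static INS, at most two for single-axis tumbling, and one for two-axis tumbling. They also reported disagreements with linearized analyses and left the lever arm for future work. Tang et al. [7] gave sufficient maneuver conditions for global observability under satellite aiding. Necessary and sufficient conditions are known for attitude estimation without bias [8]. Kelly et al. [9] exhibited trajectories on which a continuous symmetry hides a measurement delay.

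Three gaps remain.

1) A singular Gramian does not tell us whether a continuum of indistinguishable states exists.

2) Sufficient maneuver conditions say nothing about the motions that violate them.

3) Each nonlinear analysis is tied to its aiding sensor. The main obstacle to a common treatment is the gyroscope error, which enters through a differential equation on SO(3).

We turn this obstacle into a tool. The aiding equations typically make the attitude an *algebraic* function of the gyroscope error. Integrating the gyroscope output gives an *entire* function of that error, which grows exponentially in suitable complex directions. Along a curve of indistinguishable states the two functions must agree, and this is possible only in very special cases.

Section II formulates the problem, and Section III proves the theorems. Section IV gives closed-form examples, Section V concludes, and the Appendix contains the remaining proofs.

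The paper makes three contributions, all new to our knowledge. Theorem 1 eliminates gyroscope errors from the observability analysis of any algebraic aiding system, under a condition on the gyroscope output. Theorem 2 characterizes finite ambiguity for position aiding with both biases, along every smooth motion with nonvanishing specific force. Theorem 3 gives a local observability criterion for the lever-arm problem raised in [1].

## II. PROBLEM STATEMENT

All signals are smooth on $[0,T]$. Let $C\in SO(3)$ map the body frame to an inertial frame, and write $w^\times x=w\times x$. An aided INS is modeled by

$$\dot C=Cw^\times,\qquad \dot z=F(\sigma(t),C,z,p),\qquad \dot p=0,\qquad y=H(\sigma(t),C,z,p). \tag{1}$$

The vector $z$ ranges over an open semialgebraic subset of $\mathbb R^n$. It may contain velocity, position, accelerometer errors, lever arms and landmarks. The known signal $\sigma$ contains the gyroscope output $\omega$, the accelerometer output $f$ and any reference data. The gyroscope parameter $p$ follows one of two models:

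- **(G1)** $w=\omega-b_g$, with $p=b_g$.
- **(G2)** $w=K\omega-b_g$, with $p=(K,b_g)$ and $K$ upper triangular with positive diagonal.

A set of gyroscope outputs is *exciting* if it is not contained in a line, for (G1), or in a quadric, for (G2). A quadric is the zero set of a nonzero polynomial of degree at most two. Every exciting set has a finite exciting subset.

We assume that $F$ and $H$ are *Nash functions*, that is, analytic and semialgebraic. This covers position, velocity, range, Doppler, bearing and vector measurements, as well as truncated spherical-harmonic gravity.

Fix a true trajectory. Let $X$ be the set of initial states whose solutions exist on $[0,T]$ and reproduce its output under the same $\sigma$. The true state is *locally observable* if it is an isolated point of $X$.

Differentiating the output gives Nash functions $H_k$ with

$$y^{(k)}=H_k(\sigma,\dot\sigma,\dots,\sigma^{(k)},C,z,p). \tag{2}$$

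The *reduced rank condition* holds at $t\in(0,T)$ if, for some $k$, the Jacobian of $(H_0,\dots,H_k)$ with respect to $(C,z)$ has rank $3+n$ at the true state. This is the usual observability matrix with the columns of $p$ deleted.

The most important special case is position aiding. The measured position determines the inertial specific force $a(t)$, which is acceleration minus gravitation. With constant biases and no lever arm, the unknown $(C(0),b_g,b_a)$ must satisfy

$$\dot C=Cw^\times,\qquad Cu=a,\qquad w=\omega-b_g,\qquad u=f-b_a. \tag{3}$$

The problem of [1] is the case in which $a$ rotates uniformly about the Earth's axis.

We use the following standard facts; see [10, Chs. 2 and 8] for the first three. A *Nash arc* is a Nash map defined on an open interval, with parameter $\tau$.

- **(F1)** The implicit function theorem holds for Nash maps.
- **(F2)** The common zero set of any family of Nash functions on a Nash manifold is semialgebraic, because the ring of these functions is Noetherian.
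- **(F3)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and discrete semialgebraic sets are finite. If a coordinate projection takes infinitely many values on a semialgebraic set, it is nonconstant along some Nash arc in the set. An analytic arc whose graph lies in a one-dimensional semialgebraic set is Nash.
- **(F4)** A nonconstant algebraic function has a pole. Thus a Nash arc can be continued in the complex $\tau$-plane to a pole of any given nonconstant rational function of its coordinates. There, $\tau$ and all the coordinates are meromorphic in a local parameter $\varepsilon$ (Puiseux expansion), and polynomial identities remain valid.

Dot products are extended bilinearly to complex vectors. A vector $\nu\ne0$ is *isotropic* if $\nu\cdot\nu=0$.

## III. OBSERVABILITY UNDER ARBITRARY MOTION

We begin with three lemmas. The first is the key step.

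**LEMMA 1** *Let $J\subset(0,T)$ be a nonempty open set, and let $p_\tau$ be a Nash arc of gyroscope parameters, with angular rates $w_\tau$. Suppose that $C_\tau$ solves $\dot C_\tau=C_\tau w_\tau^\times$ on $J$, and that $C_\tau(t)$ is Nash in $\tau$ for each $t\in J$.*

*1) Under (G1), $|w_\tau(t)|$ is independent of $\tau$ for each $t\in J$.*

*2) Under (G1) or (G2), $p_\tau$ is constant if $\omega(J)$ is exciting.*

The proof is in Appendix A. For the next lemma put $Dx=\dot x+w\times x$, so that $\frac{d}{dt}(Cx)=C\,Dx$. Any solution of $\dot C=Cw^\times$, $Cu=a$ satisfies

$$|u|^2=|a|^2,\qquad |Du|^2=|\dot a|^2,\qquad \det[u,Du,D^2u]=\det[a,\dot a,\ddot a]. \tag{4}$$

**LEMMA 2** *Let $u,w,a$ be smooth and satisfy (4) on an interval where $a\times\dot a\neq0$. Then $\dot C=Cw^\times$, $Cu=a$ has exactly one solution there, namely*

$$C^T=[u,\ Du,\ u\times Du]\,[a,\ \dot a,\ a\times\dot a]^{-1}. \tag{5}$$

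This is the classical two-vector attitude construction. Appendix B checks the differential equation.

**LEMMA 3** *Fix $b_a$. If $u=f-b_a$ is nowhere zero and has a nonconstant direction on an interval, then (3) is solvable on that interval for at most three values of $b_g$.*

The proof is in Appendix C.

### A. Alignment With General Aiding

**THEOREM 1** *Consider system (1), with $F$ and $H$ Nash, under (G1) or (G2).*

*1) Suppose that the reduced rank condition holds at a set of instants whose gyroscope outputs are exciting. Then the true state, including $p$, is locally observable.*

*2) Suppose that $\sigma$ is analytic and $\omega([0,T])$ is exciting. Then only finitely many points of $X$ are isolated among the points of $X$ having the same $p$. In particular, if each fixed value of $p$ leaves finitely many states, then $X$ is finite.*

**PROOF OF THEOREM 1**

1) Choose finitely many instants $t_i$ at which the reduced rank condition holds and whose gyroscope outputs are exciting. At each $t_i$, select $3+n$ scalar equations from (2) whose Jacobian in $(C,z)$ is invertible.

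By (F1), there are a ball $\mathcal B$ about the true parameter $p^*$, disjoint open intervals $J_i\ni t_i$, and neighborhoods $W_i$ of the true $(C,z)(t_i)$ with the following property. For $t\in J_i$ and $p\in\mathcal B$, the selected equations have exactly one solution $(C_p(t),z_p(t))\in W_i$. This solution is a Nash function of $p$ and of finitely many derivatives of $\sigma$ and $y$ at $t$. Hence $C_p(t)$ and $\dot C_p(t)$ are both Nash in $p$. Shrink $J_i$ so that the true trajectory over its closure stays in $W_i$, and put $J=\bigcup J_i$.

By (F2), the set

$$S=\{p\in\mathcal B:\ \dot C_p(t)=C_p(t)w_p(t)^\times\ \text{for all }t\in J\}$$

is semialgebraic. By Lemma 1 it contains no nonconstant Nash arc, so it is finite.

A point of $X$ close enough to the true state has its trajectory in $W_i$ over each $J_i$. Its parameter therefore belongs to $S$. If the point is closer still, that parameter is $p^*$. Uniqueness in $W_1$ then shows that its state at $t_1$ is the true one, and so is its initial state.

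2) Let $X_t$ be the set of states that satisfy (2) at time $t$ for all $k$. It is semialgebraic by (F2). Let $X_t^\circ$ consist of the points of $X_t$ that are isolated among those with the same $p$. By (F3), $X_t^\circ$ is semialgebraic and has finitely many points for each $p$.

Outputs are analytic in time. Therefore, wherever it is defined, the flow identifies $X_0$ with $X_t$, and $X_0^\circ$ with $X_t^\circ$. For the same reason, $X$ is the relatively open subset of $X_0$ on which solutions exist up to time $T$. It suffices to show that $p$ takes finitely many values on $X_0^\circ$.

Suppose not. Then $X_0^\circ$ contains a Nash arc $x_\tau$ with $p_\tau$ nonconstant. After shortening the arc, all its solutions exist on a common interval $J=(0,t')$. For fixed $t\in J$, the map $\tau\mapsto x_\tau(t)$ is analytic. Its graph lies in

$$\{(\tau,x):\ x\in X_t^\circ,\ p(x)=p_\tau\},$$

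which is semialgebraic of dimension one. Thus $C_\tau(t)$ is Nash in $\tau$. Since $\omega$ is analytic, $\omega(J)$ is exciting. This contradicts Lemma 1. ∎

**REMARK 1** Under (G1), the excitation condition cannot be weakened. Let $\omega$ be any signal on a line with direction $e$, and let the true bias lie off that line. Take $y=Ce$. The vectors $y$ and $\dot y=C(w\times e)$ are independent, so the reduced rank condition always holds. Yet for every constant rotation $E$ about $e$, the attitude $CE$ gives the same output, and its rate $E^Tw$ differs from $w$ by a constant.

### B. Position-Aided Alignment

For (3), no rank hypothesis or analyticity is needed. In particular, the motion may contain stops and different maneuvers joined smoothly.

**THEOREM 2** *Suppose that (3) has a solution and that $a(t)\neq0$ on $[0,T]$. The set $X$ of solutions is infinite if and only if at least one of the following holds:*

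- **(S1)** *$a(t)$ has a constant direction.*
- **(S2)** *There is a unit vector $e$ such that $\dot\omega(t)$ and $\dot f(t)$ are multiples of $e$ for all $t$.*

*If neither holds, then:*

*1) $X$ has at most $6\cdot11^5$ elements;*

*2) $X$ has at most six elements if $f([0,T])$ is not contained in a line;*

*3) $X$ has at most three elements if $f([0,T])$ is not contained in a plane, and some such motions have exactly three.*

**PROOF OF THEOREM 2** Under (S1), replace $C$ by $AC$, where $A$ is any constant rotation about $a$. Under (S2), replace $(C,w,u)$ by $(CE,E^Tw,E^Tu)$, where $E$ is any constant rotation about $e$. This changes $w$ and $u$ by constants. In either case $X$ contains a circle.

Now assume that (S1) fails, so that

$$\Lambda=\{t\in(0,T):\ a\times\dot a\ne0\}$$

is nonempty. Let $Z\subset\mathbb R^6$ be the set of pairs $(b_g,b_a)$ that satisfy (4) for all $t$. It is defined by polynomials of degree at most six. By (5), the biases determine the attitude, so $X$ injects into $Z$. We show that if $Z$ is infinite, then (S2) holds.

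Take a nonconstant Nash arc in $Z$, with corresponding signals $w_\tau$ and $u_\tau$. Call a quantity *fixed* if it does not depend on $\tau$. By (4), $|u_\tau(t)|$ is fixed for every $t$. By Lemmas 2 and 1, $|w_\tau(t)|$ is fixed for $t\in\Lambda$. Each bias therefore stays on a sphere. Differentiating the squared norms in time shows that

$$\dot f\cdot b_{a,\tau}\ \text{ is fixed on }[0,T],\qquad \dot\omega\cdot b_{g,\tau}\ \text{ is fixed on }\Lambda. \tag{6}$$

Expanding $|Du|^2=|\dot f+w\times u|^2$ shows that

$$(w_\tau\cdot u_\tau)^2-2\det[\dot f,w_\tau,u_\tau]\ \text{ is fixed on }\Lambda. \tag{7}$$

On $(0,T)\setminus\Lambda$, (4) gives $|u\times Du|=|a\times\dot a|=0$. Hence on that set

$$\dot f+w_\tau\times u_\tau=\lambda u_\tau,\qquad \lambda=a\cdot\dot a/|a|^2. \tag{8}$$

*Case A: $b_{a,\tau}$ is constant.* Then $b_{g,\tau}$ is not. If (8) held at some instant, it would confine $b_{g,\tau}$ to a line, which is impossible for a nonconstant arc on a sphere. So $\Lambda=(0,T)$.

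By Lemmas 2 and 3, $u$ has a constant direction $e$. Thus $\dot f$ is a multiple of $e$, and (7) shows that $w_\tau\cdot e$ is fixed. The bias $b_{g,\tau}$ therefore traces a circular arc whose chords span $e^\perp$. By (6), $\dot\omega$ is a multiple of $e$.

*Case B: $b_{a,\tau}$ is not constant.* Its chords span a subspace $P$ of dimension at least two, and $\dot f\perp P$ by (6). It remains to prove $\dot\omega\perp P$.

Consider the open intervals $J$ that lie inside or outside $\Lambda$, and on which $\dot f$ vanishes everywhere or nowhere. Their union is dense, so it suffices to treat each of them. When $\dot f\ne0$ on $J$, we have $P=e^\perp$ for a unit vector $e$, and

$$u_\tau(t)=s(t)e+q_\tau, \tag{9}$$

where $q_\tau$ traces an arc of a circle in $P$ centered at the origin.

*B1: $J$ is outside $\Lambda$ and $\dot f=0$.* Then $\lambda=0$, and (8) gives $w_\tau\times u_\tau=0$. Differentiating yields $\dot\omega\times u_\tau=0$ for every $\tau$. The vectors $u_\tau$ are not all parallel, so $\dot\omega=0$.

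*B2: $J$ is outside $\Lambda$ and $\dot f\ne0$.* The $e$-component of (8) shows that $\det[e,w_\tau,q_\tau]$ is fixed. So is its time derivative $\det[e,\dot\omega,q_\tau]$. Hence $e\times\dot\omega\perp P$, which means $e\times\dot\omega=0$.

*B3: $J\subset\Lambda$ and $\dot f=0$.* By (7) and continuity, $w_\tau\cdot u_\tau$ is fixed. So is its time derivative $\dot\omega\cdot u_\tau$. Hence $\dot\omega\perp P$.

*B4: $J\subset\Lambda$ and $\dot f\neq0$.* Suppose that $e'=\dot\omega(t_0)$ is not a multiple of $e$ for some $t_0\in J$. By (F4), continue the arc to a pole of $q$:

$$q=\varepsilon^{-j}(\nu+O(\varepsilon)),\qquad j\ge1,\quad \nu\ne0.$$

By (9), $\nu$ is isotropic and orthogonal to $e$. Its real and imaginary parts span $e^\perp$, so $e'\cdot\nu\ne0$.

If $b_g$ has no pole there, $w(t)$ has a limit $w^0(t)$. The derivative of $w^0\cdot\nu$ at $t_0$ is $e'\cdot\nu\ne0$, so $w^0(t)\cdot\nu\neq0$ for some $t\in J$. At this $t$, the square in (7) has a pole of order $2j$, while the determinant has a pole of order at most $j$. This contradicts (7).

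If $b_g$ has a pole, then $w=\varepsilon^{-k}(\nu'+O(\varepsilon))$ with $k\geq1$ and $\nu'\ne0$. Since $|w|^2$ is fixed, $\nu'$ is isotropic, and (6) gives $e'\cdot\nu'=0$. Thus $\nu'$ is not parallel to $\nu$. Orthogonal isotropic vectors in $\mathbb C^3$ are parallel, so $\nu\cdot\nu'\ne0$. The square now has a pole of order $2(j+k)$, and the determinant one of order at most $j+k$. This again contradicts (7).

We have shown that $Z$ is finite when (S1) and (S2) both fail.

Milnor [11] proved that a real variety in $\mathbb R^m$, defined by polynomials of degree at most $d$, has Betti sum at most $d(2d-1)^{m-1}$. Applied to $Z$, this gives claim 1).

For the remaining bounds we use the sphere argument of [1, Lemma 2]. Two admissible accelerometer biases $b,b'$ satisfy

$$2f(t)\cdot(b-b')=|b|^2-|b'|^2\quad\text{for all }t.$$

If $f$ is not planar, $b_a$ is unique. If $f$ is not collinear, the admissible biases lie on a line and on a sphere, so there are at most two. In both cases $f-b_a$ has a nonconstant direction. Lemma 3 then allows at most three states for each $b_a$. Appendix D shows that three is attained with nonplanar $f$. ∎

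**REMARK 2** Conditions (S1) and (S2) are stated in the measured signals, so they can be checked without knowing the state. The static continuum of [1, Theorem 1] is an instance of (S2).

### C. Alignment With an Unknown Lever Arm

Suppose that $a$ belongs to a reference point, such as an antenna or a table center, at an unknown constant body offset $r$ from the INS. Treating gravitation as uniform over this offset, (3) holds with

$$u=f-b_a+\dot\omega\times r+w\times(w\times r). \tag{10}$$

**THEOREM 3** *Consider (3) with $u$ given by (10). Suppose that the gyroscope outputs at the instants where $a\times\dot a\ne0$ are not collinear.*

*1) The bias $b_g$ takes finitely many values on the set of indistinguishable states.*

*2) The true state, with attitude $C(t)$, is locally observable if and only if $(I,0,0)$ is an isolated solution $(A,\alpha,\varrho)\in SO(3)\times\mathbb R^3\times\mathbb R^3$ of the linear equation*

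$$(A^T-I)\,a(t)=C(t)\alpha+\ddot C(t)\varrho,\qquad 0\le t\le T. \tag{11}$$

**PROOF OF THEOREM 3** The triples $(b_g,b_a,r)$ satisfying (4) form an algebraic set. If $b_g$ took infinitely many values on this set, it would be nonconstant along a Nash arc. By Lemma 2, that arc carries attitudes that solve the attitude equation on $\Lambda$ and are Nash in $\tau$. This contradicts Lemma 1 and proves 1).

Every indistinguishable state near the true one therefore has the true $b_g$. Its attitude is $AC(t)$ for a constant rotation $A$. Write its other parameters as $b_a-\alpha$ and $r+\varrho$. Since

$$\ddot C\varrho=C\big(\dot\omega\times\varrho+w\times(w\times\varrho)\big),$$

its measurement equation is exactly (11). ∎

**COROLLARY 1** *In ground alignment away from the poles, suppose that the INS is tumbled successively about two nonparallel body axes. Suppose that neither rotation is about an axis parallel to the Earth's, and that each has a constant rate greater than twice the Earth rate. Then the attitude, both biases and the lever arm are locally observable.*

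**PROOF OF COROLLARY 1** Let $\omega_{ie}$ be the Earth rate vector and $\Omega=|\omega_{ie}|$. We have $a(t)=e^{t\omega_{ie}^\times}a(0)$, so $a\times\dot a\ne0$. On a tumbling segment with rate vector $v$,

$$C(t)=e^{t\omega_{ie}^\times}C_0e^{tv^\times}.$$

The rate $w=v+e^{-tv^\times}C_0^T\omega_{ie}$ traces a circular arc, so Theorem 3 applies.

Let $\xi\neq0$ satisfy $v^\times\xi=i|v|\xi$. Let $\alpha'$ and $\varrho'$ be the coefficients of $\xi$ when $\alpha$ and $\varrho$ are expanded in eigenvectors of $v^\times$. Write $C_0\xi=\sum_{j=-1}^1\xi_j$, with $\omega_{ie}^\times\xi_j=ij\Omega\,\xi_j$. Because $|v|>2\Omega$, the coefficient of frequency $|v|+j\Omega$ in (11) gives

$$\big(\alpha'-(|v|+j\Omega)^2\varrho'\big)\xi_j=0.$$

Since $C_0v$ is not parallel to $\omega_{ie}$, the isotropic vector $C_0\xi$ is not an eigenvector of $\omega_{ie}^\times$. At least two of the $\xi_j$ are therefore nonzero, and $\alpha'=\varrho'=0$. Thus $\alpha$ and $\varrho$ are multiples of $v$. The two axes together force $\alpha=\varrho=0$, and then $A=I$. ∎

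## IV. EXAMPLE STUDY

### A. Singular Gramian With an Isolated State

Perturb the attitude to $Ce^{\theta^\times}$. To first order, a constant rate error $\delta$ gives $\dot\theta+w\times\theta=\delta$, and the body specific force changes by $u\times\theta$.

Choose a nonconstant unit vector $k(t)$, a constant $\delta$ with $\delta\times k\neq0$, and a function $\ell>0$ with $\dot\ell=\delta\cdot k$. For any function $\mu(t)$, set

$$w=\frac{k\times\delta}{\ell}-k\times\dot k+\mu k.$$

Then $\theta=\ell k$ solves the error equation.

Let the reference direction $n(t)$ equal $Ck$ along the true motion. The sensor $y=C^Tn$ does not detect this error, so the full Gramian is singular. However, $|\dot n|=|\delta\times k|/\ell\neq0$, so the reduced rank condition holds. For any $\mu$ that makes $w$ noncollinear, Theorem 1 gives local observability. The linearized analogue of Theorem 1 is therefore false.

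The same effect occurs in (3). Keep $k$ perpendicular to a constant $\beta\ne0$, and put $u=k\times\beta/\ell+\eta(t)k$. Then $u\times\theta=\beta$ is absorbed by the accelerometer bias. This family of motions with singular Gramian contains three free functions: $\mu$, $\eta$ and the angle of $k$. By Theorem 2, only the members satisfying (S1) or (S2) have infinitely many solutions.

### B. Nonsingular Gramian With Three States

Let $C=I$, $w=0$ and $u=a=(\cos t,\,-\sin\chi\sin t,\,0)$, where $0<\chi<\pi/2$. A linearized error has the form $\theta_0+t\delta$. Its cross product with $a$ is constant only if $\theta_0=\delta=0$, so the Gramian is nonsingular.

Now put

$$C_\pm=\operatorname{diag}(1,-1,-1)\,e^{t\delta_\pm^\times},\qquad \delta_\pm=2(\pm\cos\chi,\,0,\,\sin\chi).$$

The quaternion of $C_\pm(t)$ has vector part $a(t)$, so $C_\pm a=a$. Both attitudes solve (3). A nonrotating INS is thus indistinguishable from two spinning ones.

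### C. Four States

On a closed subinterval of $(0,\pi)$, consider the four pairs

$$u=(0,\pm1,\cot t),\qquad w=(\csc t\pm1,\,0,\,0),$$

$$u=(\pm1,0,\cot t),\qquad w=(\csc t,\,\mp2,\,0).$$

They differ from one another by constants. With $m=u/|u|$, direct calculation gives in each case

$$|u|=|Dm|=\csc t,\qquad \det[m,Dm,D^2m]=0.$$

They therefore share the three quantities in (4), and by Lemma 2 they are indistinguishable. Neither (S1) nor (S2) holds. So the bound of three does not extend to all motions with finite ambiguity.

## V. CONCLUSIONS AND FUTURE WORKS

For algebraic aiding systems, passing the rank test with known gyroscope errors at exciting instants guarantees local observability with those errors unknown. For position aiding with both biases, no lever arm and nonvanishing specific force, infinite ambiguity occurs exactly when one of two rotational symmetries is present. Every other rank defect of that model occurs at an isolated solution. Conversely, full rank does not exclude distant solutions. Both kinds of disagreement with linearization reported in [1] thus extend beyond ground alignment.

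Several questions remain open. We have not found the best universal constant in Theorem 2. It is at least four, and the upper bound from Milnor's theorem is presumably far too large. Theorem 3 gives a linear criterion for the lever arm, but not an explicit list of exceptional motions. Finally, all the results concern exact data, and they do not quantify the effect of noise at an isolated state with a singular Gramian.

## APPENDIX

### A. Proof of Lemma 1

The proof combines the minimal vectors of Kempf and Ness [12] with a growth estimate familiar from large-parameter asymptotics [13]. Both steps are proved here.

*Step 1: A pole of the Gram matrix.* Write $w_\tau(t)=B(\tau)c(t)$ as follows. Under (G2), take $B=[-b_g,\ K]$ and $c=(1,\omega)$. Under (G1), fix $t_0\in J$ and a basis $e_1,\dots,e_k$ of the span of the differences $\omega(t)-\omega(t_0)$, $t\in J$. Write $\omega=\omega(t_0)+\sum c_je_j$, and take

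$$B=[\omega(t_0)-b_g,\ e_1,\dots,e_k],\qquad c=(1,c_1,\dots,c_k).$$

We claim that $G=B^TB$ is constant, assuming under (G2) that $\omega(J)$ is exciting. If it is not, (F4) gives a continuation with

$$G=\varepsilon^{-N}(G_0+O(\varepsilon)),\qquad N\ge1,\quad G_0\ne0.$$

There is an instant $t_*\in J$ with $c(t_*)^TG_0c(t_*)\ne0$. Under (G2), the real or imaginary part of $G_0$ would otherwise define a quadric containing $\omega(J)$. Under (G1), only the first row and column of the symmetric matrix $G_0$ can be nonzero, and $1,c_1,\dots,c_k$ are linearly independent on $J$.

Choose $\varepsilon_n\to0$ along a ray on which $\varepsilon^{-N}c(t_*)^TG_0c(t_*)$ is real and negative. Put $\lambda_n=|\varepsilon_n|^{-N/2}$.

*Step 2: Normalization.* For a complex matrix $B$ and an interval $[s,t]\subset J$, let $\Phi(B;s,t)\in SO(3,\mathbb C)$ be the transition matrix of

$$\dot x=-(Bc)^\times x. \tag{12}$$

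It is entire in $B$. Both $\operatorname{tr}\Phi$ and $G$ are unchanged when $B$ is replaced by $AB$, with $A\in SO(3,\mathbb C)$.

Let $B_n$ have the least Frobenius norm in the closure of the orbit of $B(\varepsilon_n)$. By continuity, it has the same $G$ and the same traces as $B(\varepsilon_n)$. For real $v$, the function $\|e^{i\eta v^\times}B_n\|^2$ of the real variable $\eta$ is minimal at zero. Differentiating gives $\operatorname{tr}(v^\times B_nB_n^*)=0$. Hence the Hermitian matrix $M=B_nB_n^*$ is real, and

$$\|G(\varepsilon_n)\|^2=\operatorname{tr}(M\overline M)=\operatorname{tr}M^2\ge\tfrac13\|B_n\|^4.$$

Thus $\|B_n\|=O(\lambda_n)$. Pass to a subsequence with $B_n/\lambda_n\to B_\infty$. By the choice of ray, $v_*=B_\infty c(t_*)$ satisfies $v_*\cdot v_*=-\mu^2$ for some $\mu>0$. The eigenvalues of $-v_*^\times$ are therefore $\mu,0,-\mu$.

*Step 3: Exponential growth.* In an eigenbasis of $-v_*^\times$, equation (12) for $B_n$ reads

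$$\dot x=\lambda_n\big(\operatorname{diag}(\mu,0,-\mu)+\Delta_n\big)x.$$

Fix an interval $[s,t]\subset J$ about $t_*$, short enough that the operator norm of $\Delta_n$ is at most $\mu/2$ on it for all large $n$. For $Q(x)=|x_1|^2-|x_2|^2-|x_3|^2$ we obtain

$$\dot Q-\lambda_n\mu Q\ \ge\ \lambda_n\mu\big(|x_1|^2+|x_2|^2+3|x_3|^2-\|x\|^2\big)\ \ge\ 0.$$

Hence $Q(\Phi x)\ge e^{\lambda_n\mu(t-s)}Q(x)$ for every $x$. Iterating from a vector with $Q(x)>0$ shows that the spectral radius of $\Phi$ is at least $e^{\lambda_n\mu(t-s)/2}$. The eigenvalues of an element of $SO(3,\mathbb C)$ have the form $1,\zeta,\zeta^{-1}$. Therefore

$$|\operatorname{tr}\Phi(B(\varepsilon_n);s,t)|\ \ge\ e^{\lambda_n\mu(t-s)/2}-2. \tag{13}$$

*Step 4: Contradiction.* For real $\tau$, this trace equals $\operatorname{tr}(C_\tau(t)^TC_\tau(s))$, which is algebraic in $\tau$. Since $\Phi$ is entire in $B$, the trace continues along with $B$ and satisfies the same polynomial equation. It is therefore bounded by a power of $1/|\varepsilon|$. This contradicts (13).

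So $G$ is constant, and $|w_\tau(t)|^2=c^TGc$ is independent of $\tau$. Under (G1), the distances from $b_g$ to three noncollinear outputs leave at most two values of $b_g$, so the arc is constant if $\omega(J)$ is exciting. Under (G2), $K^TK$ determines $K$ by Cholesky factorization, and $K^Tb_g$ then determines $b_g$. ∎

### B. Proof of Lemma 2

Differentiating the first equation of (4) gives $u\cdot Du=a\cdot\dot a$. Thus (5) defines the unique rotation with $Cu=a$ and $C\,Du=\dot a$. Further differentiation gives $u\cdot D^2u=a\cdot\ddot a$ and $Du\cdot D^2u=\dot a\cdot\ddot a$. Together with the determinant equation, these imply $C\,D^2u=\ddot a$.

Write $\dot C=C(w+\eta)^\times$. Differentiating $Cu=a$ and $C\,Du=\dot a$ yields $\eta\times u=\eta\times Du=0$. Hence $\eta=0$. ∎

### C. Proof of Lemma 3

Suppose that four distinct gyroscope biases $b_1,\dots,b_4$ admit solutions. Put $m=u/|u|$, $n=a/|a|$ and $b_{jl}=b_j-b_l$. Shrink the interval so that $\dot m\ne0$ and $m$ is parallel to no $b_{jl}$. The vectors

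$$V_j=\dot m+(\omega-b_j)\times m=C_j^T\dot n$$

are distinct, lie in $m^\perp$, and have a common length $\rho>0$. Let $\varphi_j$ be the angle of $V_j$ about $m$, measured from a parallel-transported reference direction. For the $j$th solution,

$$\det[m,Dm,D^2m]=\rho^2\big(\dot\varphi_j+(\omega-b_j)\cdot m\big). \tag{14}$$

The left side equals $\det[n,\dot n,\ddot n]$ for every $j$. Writing $E_{jl}=e^{i(\varphi_j-\varphi_l)}$ and using $V_j-V_l=-b_{jl}\times m$, we obtain

$$\dot\varphi_j-\dot\varphi_l=b_{jl}\cdot m,\qquad |b_{jl}\times m|^2=\rho^2(2-E_{jl}-E_{jl}^{-1}). \tag{15}$$

*Coplanar biases.* Choose real $\lambda_j$, not all zero, with $\sum\lambda_j=0$ and $\sum\lambda_jb_j=0$. Then $\sum\lambda_je^{i\varphi_j}=0$ and $\sum\lambda_j\dot\varphi_j=0$. Differentiating the former gives $\sum\lambda_j\dot\varphi_je^{i\varphi_j}=0$.

Thus $(\lambda_j)$ and $(\lambda_j\dot\varphi_j)$ are both affine dependencies among four distinct points of a circle. Up to scale there is only one nontrivial such dependency, and none of its coefficients vanishes. So all the $\dot\varphi_j$ are equal. By (15), $m$ is perpendicular to every $b_{jl}$. The biases are not collinear, because their projections are distinct and concyclic. Hence $m$ is constant, a contradiction.

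*Noncoplanar biases.* We examine the complex points at which a relative angle becomes infinite. This idea is borrowed from the theory of bonds of linkages [14].

Let $\ell_m$ be the affine function on $\mathbb R^3$ with $\ell_m(b_j)=|b_j\times m|^2$. The points $b_j\times m$ are concyclic exactly when $m\cdot\nabla\ell_m=0$, and their center is then $\frac12\nabla\ell_m\times m$. This condition is polynomial in $m$. It fails for a direction parallel to a face of the tetrahedron but to no edge. It therefore confines $m(t)$ to an algebraic curve. On a subinterval, $m$ is a reparametrized Nash arc, along which $\rho^2$ and the $E_{jl}$ are rational functions of $m$.

Let $b_2^*,b_3^*,b_4^*$ be the real basis dual to $b_{21},b_{31},b_{41}$. By (15),

$$m\,dt=-i\sum_{j=2}^4b_j^*\,\frac{dE_{j1}}{E_{j1}}. \tag{16}$$

Some $E_{j1}$ is nonconstant. Continue the arc to one of its poles, and let $k_j$ be the order of vanishing of $E_{j1}$ there, with $k_1=0$. The sum in (16) equals $(\kappa+O(\varepsilon))\,d\varepsilon/\varepsilon$, where $\kappa=\sum k_jb_j^*$ is real and nonzero. The vector $m$ remains parallel to this sum, and $m\cdot m=1$. So $m$ tends to the real vector $m_0=\pm\kappa/|\kappa|$.

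Let $h$ be the order of vanishing of $\rho^2$. In the second equation of (15), the left side has no pole. The right side has order $h-|k_j-k_l|$ if $k_j\ne k_l$, and at least $h$ otherwise. Thus $h\ge\max|k_j-k_l|>0$. If $b_{jl}$ is not parallel to $m_0$, the left side has order zero. Consequently,

$$b_{jl}\times m_0\neq0\quad\Longrightarrow\quad|k_j-k_l|=\max_{j',l'}|k_{j'}-k_{l'}|>0. \tag{17}$$

At most one edge of a tetrahedron is parallel to $m_0$, so at least five pairs attain this maximum. Among four real numbers that are not all equal, at most four pairs can do so. This is a contradiction. ∎

### D. Sharpness of the Bound Three

Fix noncollinear $b_1,b_2,b_3$, and let $e$ be a unit normal of their plane. For a unit vector $m$ with $0<|m\cdot e|<1$, let $c(m)$ be the circumcenter of the points $b_j\times m$. Let $\varphi_{jl}(m)$ be the angle about $m$ from $c-b_l\times m$ to $c-b_j\times m$.

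The map $m\mapsto(\varphi_{21},\varphi_{31})$ is a local diffeomorphism. Indeed, these central angles smoothly determine the shape of the projected triangle. The shape determines, up to scale, the form $|x|^2-(x\cdot m)^2$ on $e^\perp$. The eigenvalues of this form are distinct, and their ratio and the eigendirections recover $m$ locally and smoothly.

The equations $\dot\varphi_{j1}=b_{j1}\cdot m$, $j=2,3$, therefore define a smooth nonvanishing vector field. Take a short trajectory $m(t)$ with $m(0)\perp b_{21}$. It satisfies (15). We claim that it lies in no plane $\Pi$ through the origin.

If $e\in\Pi$, then $\Pi=b_{21}^\perp$ and $\varphi_{21}$ is constant. But the projected triangle then keeps the length of its base and the foot of its altitude, while the altitude varies. Its apex angle cannot be constant.

If $e\notin\Pi$, then $b_{21}$ and $b_{31}$ define independent linear forms on $\Pi$. Equation (16) holds with their dual basis in $\Pi$, and (17) follows as before. At least two of the three pairs attain the maximum, so the remaining pair has $k_j=k_l$. For this pair, (17) makes $b_{jl}$ parallel to $m_0$. But $b_{jl}\cdot\kappa=k_j-k_l=0$ makes it perpendicular to $m_0$. This proves the claim.

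Since $m(t)$ spans $\mathbb R^3$, we can choose a smooth $s(t)>0$ such that $f=u=sm$ lies in no affine plane. Choose a smooth $\omega$ with $\dot m+\omega\times m=c(m)$. For the three rates $w=\omega-b_j$, the lengths $|Dm|$ are equal and positive. By (14), the determinants $\det[m,Dm,D^2m]$ are also equal. Hence the three left sides of (4) do not depend on $j$.

Integrate the first rate to obtain $C_1$, and put $a=C_1u$. Then $a\times\dot a\ne0$, and Lemma 2 gives three indistinguishable states. ∎
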